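# A short proof that DNF formulas are testable with relative error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Pires, Pitassi and Servedio showed that $s$-term DNF formulas can be tested in the relative-error model with $\mathrm{poly}(s,1/\varepsilon)$ queries. We give a short, self-contained proof of their theorem. Our tester is non-adaptive and makes $\tilde O((s/\varepsilon)^{17})$ queries. Its analysis uses only standard tail bounds and Parseval's identity.

The main new ingredient is that every large term can be enlarged to a subcube whose points are easy to recognize, given a few samples from that subcube. This removes the need to cluster terms, simulate sampling oracles, or learn juntas.

## 1 Introduction

A property tester inspects a Boolean function in a few places and decides whether it has a given property or is far from having it. In the standard model, distance is a fraction of the whole domain, so a function with few satisfying assignments counts as essentially zero. The *relative-error* model of [CDH+25] is designed for such functions. It uses the distance
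$$\mathsf{reldist}(f,g):=\frac{|f^{-1}(1)\,\triangle\, g^{-1}(1)|}{|f^{-1}(1)|},$$
and it gives the tester both a membership oracle $\mathrm{MQ}(f)$ and an oracle $\mathrm{SAMP}(f)$ for uniformly random satisfying assignments.

### 1.1 Our Main Result: A Simple Tester for DNFs

An *$s$-term DNF* is a disjunction of at most $s$ conjunctions of literals, with no restriction on their widths. We reprove the main theorem of Chen, Pires, Pitassi and Servedio [CPPS26] in the following form.

**Theorem 1 (Relative-error testing of $s$-term DNF).** *For all $n,s\ge1$ and $0<\varepsilon\le 1/2$, the class of $s$-term DNFs over $\{0,1\}^n$ has an $\varepsilon$-relative-error tester that makes $O\big((s/\varepsilon)^{17}\log^2(s/\varepsilon)\big)$ calls to $\mathrm{SAMP}(f)$ and $\mathrm{MQ}(f)$. The tester is non-adaptive: its membership queries depend only on its samples and coin tosses.*

We have not tried to optimize the exponent. As in [CPPS26], the error is two-sided, and the tester performs an exhaustive search that costs no queries.

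### 1.2 Background and Related Work

**Standard-error testing.** Testers for $s$-term DNFs with $\mathrm{poly}(s/\varepsilon)$ queries appear in [DLM+07, CGM11, Bsh20]. They use the fact that such a DNF is close to a function of few variables (a junta). With relative error this fails even for a single term.

**Relative-error testing.** Conjunctions and decision lists were treated in [CPPS25a], and juntas and their subclasses in [CPPS25b]. The adaptive tester of [CPPS26], the only earlier one we know for DNFs with this query complexity, builds on both. Its analysis clusters the terms into "factored DNFs," each the AND of a conjunction and a DNF on few variables. The algorithm groups samples into pools, merges pools, and simulates oracles for each factored DNF. It then learns each junta part implicitly and runs a consistency check and a conjunction test. A further argument shows that the simulated oracles suffice for the particular queries these subroutines make. Our proof uses no result from these papers.

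**Ideas taken from earlier work.** The following ideas are not ours.

- [CPPS26] compares samples by querying random points of the cube that they span. It also fixes the randomness of such comparisons to define subsets of $f^{-1}(1)$.
- The query that we call a *step* appears in the second phase of the conjunction tester of [CPPS25a]. Our Theorem 5 is a version of their characterization of conjunctions, with a different proof. Theirs first tests for a subspace, following [PRS02].
- Trying every labelling of a small sample, extending each to the whole domain, and checking the results on a fresh sample is the method of [GGR98]. It is also close in spirit to the list decoding of [GL89].
- The Fourier formula for the influence of a set of variables, used in Section 7, is standard in junta testing [FKR+04].

## 2 Technical Overview

Let $F=f^{-1}(1)$. We must decide whether $F$ is a union of $s$ subcubes. Our basic operation, a *step*, takes three points $u,v,y$ and rerandomizes $u$ on the coordinates where $v$ and $y$ differ.

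**Recognizing a cube from its samples.** If $u,v$ are random points of a cube $C$, then the step produces a uniform point of the smallest cube containing $C$ and $y$. Suppose that $f$ is rarely $0$ on $C$, but is $0$ noticeably more often on every larger cube. Then we can tell whether $y\in C$ by counting how often the step leaves $F$. A term of $f$ need not have this property, but it can always be enlarged to a cube that does (Section 4).

**Guessing the samples.** We do not know which of our samples lie in $C$, so we try all possibilities. With $m$ sampled pairs this gives $2^{O(m)}$ *candidate* subsets of $F$. Every large term, once enlarged, is close to a candidate (Section 6). Moreover, $m+1$ queries decide the membership of a point in all candidates at once.

**Checking the guesses.** A set is close to a cube exactly when steps from three of its points rarely leave it (Section 7). A fresh sample of size proportional to $m$ lets us check this for every candidate. We accept if $s$ candidates pass the check and cover most of $F$. Each term is analyzed on its own, so overlaps between terms play no role.

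## 3 Preliminaries

### 3.1 Relative-error testing

An $\varepsilon$-relative-error tester for a class must accept with probability at least $2/3$ if $f$ is in the class. It must reject with probability at least $2/3$ if $\mathsf{reldist}(f,g)\ge\varepsilon$ for every $g$ in the class. The model presupposes that $F:=f^{-1}(1)$ is nonempty.

For any $A\subseteq\{0,1\}^n$, not necessarily contained in $F$, put
$$\mu(A):=|A|/|F|.$$
Thus $\mathsf{reldist}(f,g)=\mu(F\,\triangle\,g^{-1}(1))$. We write $\mathbf x\sim A$ for a uniform draw from $A$. Separate draws are independent.

### 3.2 Terms, cubes, and steps

A *cube* is a set of the form
$$\mathsf{Cube}(u,S):=\{x\in\{0,1\}^n: x_i=u_i\text{ for all } i\notin S\},\qquad u\in\{0,1\}^n,\ S\subseteq[n].$$
Cubes are the sets of satisfying assignments of satisfiable terms. So $f$ is an $s$-term DNF if and only if $F$ is a union of $s$ cubes, with repetitions allowed.

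For $u,v,y,r\in\{0,1\}^n$, let $\Delta(v,y):=\{i:v_i\ne y_i\}$ and
$$\mathsf{step}_r(u,v,y):=u\oplus\big(r\wedge(v\oplus y)\big),$$
where the operations are bitwise. Throughout, $\mathbf r$ is uniform on $\{0,1\}^n$.

**Lemma 2.** *Let $C$ be a cube.*

1. *For fixed $u,v,y$, the point $\mathsf{step}_{\mathbf r}(u,v,y)$ is uniform on $\mathsf{Cube}(u,\Delta(v,y))$. In particular, it lies in $C$ if $u,v,y\in C$.*
2. *Fix $v\in C$ and $y\in\{0,1\}^n$, and let $\mathbf u\sim C$. Then $\mathsf{step}_{\mathbf r}(\mathbf u,v,y)$ is uniform on the smallest cube containing $C$ and $y$.*

*Proof.* Item 1 is immediate from the definition. For item 2, write $C=\mathsf{Cube}(v,S)$. Drawing $\mathbf u$ rerandomizes the coordinates of $v$ in $S$, and the step then rerandomizes those in $\Delta(v,y)$. The result is uniform on $\mathsf{Cube}(v,S\cup\Delta(v,y))$, which is the smallest cube containing $C$ and $y$. ∎

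### 3.3 A Chernoff bound

Given the outcomes of $N$ independent trials, we call an event *$\theta$-rare* if it occurred in fewer than $1.5\,\theta N$ of them.

**Fact 3.** *An event of probability at most $\theta$ is $\theta$-rare, and an event of probability at least $2\theta$ is not $\theta$-rare, in each case except with probability at most $e^{-\theta N/16}$.*

This follows from the usual bounds for a binomial variable $\mathbf X$. If $\mathbb E\mathbf X\le\lambda$ then $\Pr[\mathbf X\ge\frac32\lambda]\le e^{-\lambda/12}$, and if $\mathbb E\mathbf X\ge\lambda$ then $\Pr[\mathbf X\le\frac34\lambda]\le e^{-\lambda/32}$.

## 4 Enlarging terms of a DNF

For a cube $C$, let $\beta(C):=|C\setminus F|/|C|$ be the fraction of its points on which $f$ is $0$.

**Lemma 4.** *Let $0<\eta\le1/32$ and let $T\subseteq F$ be a cube. There is a cube $C\supseteq T$ with $\mu(C)\le2$ such that, for $t:=\eta\,\mu(C)^2$,*
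$$\beta(C)\le t\qquad\text{and}\qquad\beta(C')\ge4t\ \text{ for every cube } C'\supsetneq C.$$

*Proof.* Let $C$ be a largest cube containing $T$ that satisfies $\mu(C)\le2$ and $\beta(C)\le\eta\,\mu(C)^2$. One exists because $T$ qualifies. Any cube $C'\supsetneq C$ violates one of these two conditions. If $\mu(C')>2$, then $\beta(C')>1/2\ge16\eta\ge4t$. Otherwise $\beta(C')>\eta\,\mu(C')^2\ge4t$, because $|C'|\ge2|C|$. ∎

## 5 Main algorithm and its analysis

We now give the tester and derive Theorem 1 from two statements, Theorems 5 and 6, which are proved in the last two sections.

### 5.1 Distance from a cube

For $A\subseteq F$, let $\mathsf{dist}(A)$ be the minimum of $\mu(A\,\triangle\,C)$ over all $C$ that are cubes or empty. Define the *leakage* of $A$ by
$$\mathsf{leak}(A):=\Pr_{\mathbf u,\mathbf v,\mathbf y\sim F,\ \mathbf r}\big[\mathbf u,\mathbf v,\mathbf y\in A\ \text{ and }\ \mathsf{step}_{\mathbf r}(\mathbf u,\mathbf v,\mathbf y)\notin A\big].$$

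**Theorem 5.** *Every $A\subseteq F$ satisfies $\ \mathsf{dist}(A)^3/14\le\mathsf{leak}(A)\le4\,\mathsf{dist}(A)$.*

### 5.2 The algorithm

Set
$$\gamma:=\frac{\varepsilon}{4s},\qquad \eta:=\frac{\gamma^3}{1024},\qquad m:=\left\lceil\frac{16\ln(10s/\eta)}{\eta\gamma^4}\right\rceil,\qquad q:=\left\lceil\frac m\eta\right\rceil.$$

> **Algorithm 1: Cover-Test**
>
> **Input:** $\mathrm{MQ}(f)$, $\mathrm{SAMP}(f)$, $s$ and $\varepsilon$. **Output:** Accept or reject.
>
> **Phase 1: Defining candidates.** For each $j\in[m]$, draw $\mathbf u_j,\mathbf v_j\sim F$ and $\mathbf r_j\sim\{0,1\}^n$. Say that $j$ *objects to* a point $x$ if $\mathsf{step}_{\mathbf r_j}(\mathbf u_j,\mathbf v_j,x)\notin F$. The *candidates* are the sets
> $$A_{I,k}:=\{x\in F:\text{ fewer than $k$ indices in $I$ object to } x\},\qquad I\subseteq[m],\ k\in\{0,\dots,m\}.$$
>
> **Phase 2: Making queries.** Perform $q$ independent trials. In each, draw $\mathbf u,\mathbf v,\mathbf y\sim F$ and $\mathbf r$, and let $\mathbf w=\mathsf{step}_{\mathbf r}(\mathbf u,\mathbf v,\mathbf y)$. For each $x\in\{\mathbf u,\mathbf v,\mathbf y,\mathbf w\}$, query $f$ at $x$ and at the $m$ points $\mathsf{step}_{\mathbf r_j}(\mathbf u_j,\mathbf v_j,x)$. The answers determine which candidates contain $x$.
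>
> **Phase 3: Looking for a cover.** Accept if and only if there are candidates $A_1,\dots,A_s$, not necessarily distinct, such that in the $q$ trials:
>
> (a) for each $i$, the event "$\mathbf u,\mathbf v,\mathbf y\in A_i$ and $\mathbf w\notin A_i$" is $36\eta$-rare; and
>
> (b) the event "$\mathbf y\notin A_1\cup\dots\cup A_s$" is $s\gamma$-rare.

The guarantee for Phase 1 is as follows.

**Theorem 6.** *Let $T\subseteq F$ be a cube. With probability at least $1-1/(10s)$, some candidate $A$ satisfies $\mu(T\setminus A)\le\gamma$ and $\mathsf{dist}(A)\le9\eta$.*

### 5.3 Proof of Theorem 1 assuming Theorems 5 and 6

The algorithm draws $2m+3q$ samples and makes at most $4q(m+1)$ membership queries, all non-adaptively. Since $m=O(\gamma^{-7}\log(1/\gamma))$ and $q=O(\gamma^{-3}m)$, the total is $O((s/\varepsilon)^{17}\log^2(s/\varepsilon))$.

Fix any outcome of Phase 1. There are at most $(m+1)2^m\le4^m$ candidates. Hence there are at most $4^m$ events of type (a), for which we put $\theta=36\eta$, and at most $4^{sm}$ events of type (b), for which we put $\theta=s\gamma\ge36s\eta$.

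Call the trials *accurate* if each of these events is $\theta$-rare when its probability is at most $\theta$, and is not $\theta$-rare when its probability is at least $2\theta$. By Fact 3 and $\eta q\ge m$, the trials fail to be accurate with probability at most
$$4^me^{-9m/4}+4^{sm}e^{-9sm/4}\le2^{-m}+2^{-sm}\le 1/10.$$

**The yes case.** Let $F=T_1\cup\dots\cup T_s$, where the $T_i$ are cubes. With probability at least $9/10$, Theorem 6 supplies a candidate $A_i$ for every $T_i$. Then $\mathsf{leak}(A_i)\le36\eta$ by Theorem 5, and
$$\mu\Big(F\setminus\bigcup_iA_i\Big)\le\sum_i\mu(T_i\setminus A_i)\le s\gamma.$$
If the trials are accurate, these candidates satisfy (a) and (b). So the algorithm accepts with probability at least $4/5$.

**The no case.** Suppose that the trials are accurate and that the algorithm accepts using $A_1,\dots,A_s$. By (a) we have $\mathsf{leak}(A_i)<72\eta$, so Theorem 5 gives $\mathsf{dist}(A_i)^3<1008\eta<\gamma^3$. Choose $C_i$, a cube or empty, with $\mu(A_i\,\triangle\,C_i)<\gamma$. By (b) we have $\mu(F\setminus\bigcup_iA_i)<2s\gamma$. Since each $A_i$ is contained in $F$,
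$$\mu\Big(F\,\triangle\,\bigcup_iC_i\Big)\le\mu\Big(F\setminus\bigcup_iA_i\Big)+\sum_i\mu(A_i\,\triangle\,C_i)<3s\gamma<\varepsilon.$$
Thus $f$ is at relative distance less than $\varepsilon$ from an $s$-term DNF. A function that is $\varepsilon$-far from all $s$-term DNFs is therefore rejected whenever the trials are accurate, which has probability at least $9/10$. ∎

## 6 Finding candidates: the proof of Theorem 6

If $\mu(T)\le\gamma$, take the empty candidate, given by $k=0$. Otherwise let $C$ and $t$ be as in Lemma 4, and put
$$\theta:=\mu(C)^2\,t=\eta\,\mu(C)^4.$$
Since $\gamma\le\mu(C)\le2$, we have $\eta\gamma^4\le\theta\le16\eta$.

**Separating $C$ from its complement.** Fix $x\in F$. For $\mathbf u,\mathbf v\sim F$ and uniform $\mathbf r$, let $E_x$ be the event that $\mathbf u,\mathbf v\in C$ and $\mathsf{step}_{\mathbf r}(\mathbf u,\mathbf v,x)\notin F$. Only pairs of points in $C\cap F$ contribute, so changing the normalization gives
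$$\Pr[E_x]=\mu(C)^2\cdot\Pr_{\mathbf u,\mathbf v\sim C,\ \mathbf r}\big[\mathbf u,\mathbf v\in F\ \text{ and }\ \mathsf{step}_{\mathbf r}(\mathbf u,\mathbf v,x)\notin F\big].$$
On the right-hand side, the step is uniform on the smallest cube $C'$ containing $C$ and $x$, by Lemma 2. Each of $\mathbf u,\mathbf v$ lies outside $F$ with probability $\beta(C)$. So the probability on the right is between $\beta(C')-2\beta(C)$ and $\beta(C')$. We have $C'=C$ if $x\in C$, and $C'\supsetneq C$ otherwise. Lemma 4 therefore gives
$$\Pr[E_x]\le\theta\ \text{ if } x\in C,\qquad\qquad\Pr[E_x]\ge2\theta\ \text{ if } x\notin C.\tag{1}$$

**Choosing the candidate.** Let $A=A_{I,k}$, where
$$I=\{j:\mathbf u_j,\mathbf v_j\in C\}\qquad\text{and}\qquad k=\lceil1.5\,\theta m\rceil\le m.$$
A point $x\in F$ lies in $A$ exactly when $E_x$ is $\theta$-rare among the $m$ independent triples $(\mathbf u_j,\mathbf v_j,\mathbf r_j)$. By (1) and Fact 3, each $x\in F$ lies in $A\,\triangle\,(C\cap F)$ with probability at most $e^{-\theta m/16}\le\eta/(10s)$. By Markov's inequality, with probability at least $1-1/(10s)$ we have
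$$\mu\big(A\,\triangle\,(C\cap F)\big)\le\eta.$$
In that case $\mu(T\setminus A)\le\eta\le\gamma$, because $T\subseteq C\cap F$. Also
$$\mathsf{dist}(A)\le\mu(A\,\triangle\,C)\le\eta+\beta(C)\mu(C)\le\eta+\eta\,\mu(C)^3\le9\eta.\qquad∎$$

## 7 Checking candidates: the proof of Theorem 5

### 7.1 Sets close to a cube have small leakage

Let $C$ attain $\mathsf{dist}(A)$. Draw $\mathbf u,\mathbf v,\mathbf y\sim F$ and let $\mathbf w=\mathsf{step}_{\mathbf r}(\mathbf u,\mathbf v,\mathbf y)$. If $\mathbf u,\mathbf v,\mathbf y\in A$ and $\mathbf w\notin A$, then one of these four points lies in $A\,\triangle\,C$, by Lemma 2. The first three points are uniform on $F$. Given $\mathbf v,\mathbf y,\mathbf r$, the fourth is uniform on a translate of $F$. So each of them lies in $A\,\triangle\,C$ with probability at most $\mu(A\,\triangle\,C)$, and $\mathsf{leak}(A)\le4\,\mathsf{dist}(A)$.

### 7.2 Sets with small leakage are close to a cube

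We may assume that $A\neq\emptyset$. For $S\subseteq[n]$, define
$$D(S):=\Pr_{\mathbf u\sim A,\ \mathbf w\sim\mathsf{Cube}(\mathbf u,S)}[\mathbf w\notin A].$$
Let $\boldsymbol\Delta=\Delta(\mathbf v,\mathbf y)$ for $\mathbf v,\mathbf y\sim A$, and put $\delta:=\mathbb E[D(\boldsymbol\Delta)]$. By Lemma 2, $\mathsf{leak}(A)=\delta\,\mu(A)^3$. We will show that
$$\mathsf{dist}(A)\le14\,\delta\,\mu(A).\tag{2}$$
Comparing $A$ with the empty set gives $\mathsf{dist}(A)\le\mu(A)$. Hence (2) implies $\mathsf{dist}(A)^3\le14\,\mathsf{leak}(A)$, as required. The same comparison proves (2) when $\delta>1/14$, so assume that $\delta\le1/14$.

**A formula for $D$.** Expand the indicator function of $A$ as $g=\sum_{U\subseteq[n]}\hat g(U)\chi_U$, where $\chi_U(x)=(-1)^{\sum_{i\in U}x_i}$. Averaging $g$ over the coordinates in $S$ deletes exactly the summands with $U\cap S\ne\emptyset$. By Parseval's identity,
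$$1-D(S)=\sum_{U\cap S=\emptyset}\frac{\hat g(U)^2}{\mathbb E[g]}.$$
The case $S=\emptyset$ shows that the weights $\hat g(U)^2/\mathbb E[g]$ sum to $1$. Let $\mathbf U$ be a random set drawn with these weights, independently of $\boldsymbol\Delta$. Then
$$D(S)=\Pr[\mathbf U\cap S\ne\emptyset].\tag{3}$$
In particular, $D$ is monotone in $S$.

**The free coordinates.** Let $p_i=\Pr_{\mathbf u\sim A}[\mathbf u_i=1]$, and let $R=\{i:1/4\le p_i\le3/4\}$.

Each $i\in R$ belongs to $\boldsymbol\Delta$ with probability $2p_i(1-p_i)\ge3/8$. So any fixed set that meets $R$ also meets $\boldsymbol\Delta$ with probability at least $3/8$. By (3),
$$\delta=\Pr[\mathbf U\cap\boldsymbol\Delta\ne\emptyset]\ge\tfrac38\,D(R).\tag{4}$$

Now let $i\notin R$. At least $3|A|/4$ points of $A$ take the majority value in coordinate $i$, and at most $|A|/4$ take the other value. Flipping coordinate $i$ is injective, so it moves at least $|A|/2$ points of $A$ out of $A$. Thus $D(\{i\})\ge1/4$. By monotonicity, $D(S)\ge1/4$ whenever $S\not\subseteq R$, and so
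$$\delta\ge\tfrac14\Pr[\boldsymbol\Delta\not\subseteq R].\tag{5}$$

**The cube.** Let $\mathbf C=\mathsf{Cube}(\mathbf v,R)$ for $\mathbf v\sim A$. By (4) and (5),
$$\mathbb E\left[\frac{|A\setminus\mathbf C|}{|A|}+\frac{|\mathbf C\setminus A|}{|\mathbf C|}\right]=\Pr[\boldsymbol\Delta\not\subseteq R]+D(R)\le4\delta+\tfrac83\delta\le7\delta.$$
Fix a cube $C$ for which the sum in brackets is at most $7\delta\le1/2$. At least half of $C$ lies in $A$, so $|C|\le2|A|$. Both denominators are then at most $2|A|$, which gives $|A\,\triangle\,C|\le14\,\delta\,|A|$. This proves (2), and completes the proofs of Theorem 5 and Theorem 1. ∎
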